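# When Does Quasi-Policy Iteration Need a Safeguard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-policy iteration (QPI) solves a Markov decision process (MDP) by planning in a surrogate transition matrix that is exact on the constant vector and on the current value function. Its convergence is enforced by a value-iteration safeguard. We ask whether a better surrogate can replace the safeguard. If the surrogate is rebuilt at each iteration, the answer is no. Every deterministic, bounded and continuous rule is locally unstable on some Markov chain, whatever its prior, norm, sign constraints or constant step size, and even with any fixed number of adaptive extra products with the true kernel. For the Frobenius rule, we find the exact stability threshold. In contrast, if the surrogate is carried over between iterations for each state-action pair, QPI converges without a safeguard on every MDP and from every prior. This convergence is superlinear with a secant constraint, and in general it is not superlinear without one.

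## 1. Introduction

Policy iteration (PI) is Newton's method for the Bellman equation of a Markov decision process (MDP) [15]. Sharifi Kolarijani and Mohajerin Esfahani [18] developed this analogy into *quasi-policy iteration* (QPI). They replace the transition matrix in PI by the matrix closest to a prior that has unit row sums and acts correctly on the current value function. They enforce convergence by falling back on, or backtracking toward, value iteration (VI), and they identify this as the method's main drawback. They also ask whether superlinear convergence is possible without a secant condition.

Models that are exact on selected value functions also appear in value-aware and value-equivalent model learning [3, 5], and in model correcting VI [17]. The sup-norm guarantees for operator splitting VI [16] and model correcting VI need no safeguard, but they require a prior whose error is of order $1-\gamma$, where $\gamma$ is the discount factor. Anderson acceleration is globalized by safeguarding [21]. Most recently, Zhou, Mo and Yu [22] obtained global linear and local superlinear convergence, with explicit rates, from an arbitrary initial model. They use a line search and an inner loop of up to $n$ queries per iteration, where $n$ is the number of states.

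A surrogate that ignores the current value function can be safe. The uniform matrix gives a form of relative VI, which converges on every MDP; see [7] for this rank-one deflation. One might therefore expect that a well-chosen surrogate with *more* exact information is also safe. We ask: **is there any way of choosing a surrogate that is exact on the current value function so that no safeguard is needed?**

**Main contribution.** The answer depends on whether the surrogate has memory.

1. **Impossibility without memory.** For large $n$ and $\gamma$ near one, every deterministic, bounded and continuous rule is locally unstable on some Markov chain (Theorem 3.1). This remains true with any constant step size and any fixed number of adaptive extra products with the true kernel.
2. **Exact stability threshold.** A single singular value decides whether least-change QPI is stable for all costs (Theorem 3.3). For the uniform prior of [18] and even $n$, the worst-case threshold is $\gamma=\sqrt{2/n}$. Weighting the norm by the occupancy measure restores local stability (Corollary 3.4).
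3. **Global convergence with memory.** A recursive surrogate, kept for each state-action pair, converges on every MDP from every prior and initial point (Theorem 3.5). It needs no fallback or line search.
4. **Role of the secant condition.** With the previous constraint retained, this convergence is superlinear. Without it, neither the fixed nor the recursive prior is superlinear in general (Proposition 3.6). This answers the question of [18] in the negative.

Several of our tools are classical. Theorem 3.1 uses a resisting oracle [11] and the omitted-value view of gain margins [19]. The sufficient half of Theorem 3.3 and the occupancy weights follow the Hilbert-space analysis of temporal differences [20]. Related rescaling and aggregation corrections are studied in [1, 6, 8]. The projection inequality behind Theorem 3.5 is standard for least-change updates [2, 10] and in adaptive control [4].

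Section 2 recalls QPI, and Section 3 states the results. Their proofs are in Section 4. Section 5 gives two exactly solvable examples, and Section 6 discusses limitations.

**Notations.** We write $\mathbf 1$ for the all-one vector, $E=\mathbf 1\mathbf 1^\top$, $e_i$ for the unit vectors, and $\rho(\cdot)$ for the spectral radius. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_F$ is the Frobenius norm. Inequalities are entrywise, and "stochastic" means row stochastic.

## 2. Optimal control of MDPs and QPI

Consider an MDP with $n$ states, $m$ actions, discount factor $\gamma\in(0,1)$, cost $c$, and kernel $\mathbf P\in\mathbb R^{nm\times n}$. A policy $\pi$ selects one row per state, giving $P^\pi$ and $c^\pi$. Let
$$T^\pi(v)=c^\pi+\gamma P^\pi v,\qquad T(v)=\min_\pi T^\pi(v).$$
These maps are monotone $\gamma$-contractions in the sup norm, with fixed points $v^\pi$ and $v^\star$ [14].

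Let $P_k,c_k$ belong to a greedy policy at $v_k$. QPI with step size $\alpha>0$ is
$$v_{k+1}=v_k-\alpha(I-\gamma\widetilde P_k)^{-1}\big(v_k-T(v_k)\big),\tag{1}$$
where the surrogate satisfies
$$\widetilde P_k\mathbf 1=\mathbf 1,\qquad \widetilde P_kv_k=P_kv_k.\tag{2}$$
Unless stated otherwise, $\alpha=1$, so that $v_{k+1}=(I-\gamma\widetilde P_k)^{-1}c_k$. The safeguard of [18] replaces $v_{k+1}$ by $T(v_k)$ whenever $\theta_{k+1}>\gamma^{k+1}\theta_0$, where $\theta_k=\|v_k-T(v_k)\|_\infty$.

Given a stochastic prior $P_{\rm pr}$ and a positive probability vector $w$, the *least-change rule* minimizes $\sum_{s,t}(\widetilde P-P_{\rm pr})(s,t)^2/w(t)$ subject to (2). Its solution is
$$\widetilde P_k=P_{\rm pr}+(P_k-P_{\rm pr})\Pi_{v_k},\tag{3}$$
where $\Pi_v$ is the orthogonal projection onto $\operatorname{span}\{\mathbf 1,v\}$ for $\langle x,y\rangle=\sum_sw(s)x(s)y(s)$. Uniform $w$ gives the Frobenius rule of [18]. The *recursive prior* of [18] replaces $P_{\rm pr}$ by $\widetilde P_{k-1}$.

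We call (1) *stable* on an MDP if, for every neighborhood of $v^\star$, all runs that start sufficiently close to $v^\star$ are well defined and stay in that neighborhood.

Suppose that the optimal policy is unique, with transition matrix $P$. Suppose also that $\widetilde P_k=\widetilde P(v_k)$, where $\widetilde P(\cdot)$ is continuous at $v^\star$ and $I-\gamma\widetilde P(v^\star)$ is invertible. Near $v^\star$ we have $v-T(v)=(I-\gamma P)(v-v^\star)$. Hence (1) is differentiable at $v^\star$, with Jacobian
$$J=I-\alpha\big(I-\gamma\widetilde P(v^\star)\big)^{-1}(I-\gamma P).\tag{4}$$
We use the standard linearization principle, which needs differentiability only at the fixed point [12, 13]. If $\rho(J)<1$, the iteration is stable and converges locally with R-linear rate at most $\rho(J)$. If $\rho(J)>1$, it is unstable.

## 3. QPI without a safeguard

### 3.1. Surrogates without memory

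A single action suffices for the obstruction. For given $n$ and $\gamma$, a *rule with $j$ probes* is any deterministic procedure of the following form.

- It receives $v$, $c$ and $Pv$.
- It requests $Pr_1,\dots,Pr_j$, choosing each $r_i\in\mathbb R^n$ from everything seen so far.
- It returns a matrix $\widetilde P(v)$ with $\widetilde P(v)\mathbf 1=\mathbf 1$ and $\widetilde P(v)v=Pv$.

Computation is unrestricted, and negative entries are allowed. The rule is *$L$-bounded* if $\|\widetilde P(v)\|_\infty\le L$ whenever $v\in\{0,1\}^n$.

**Theorem 3.1 (Impossibility).** *For every $j\ge0$, $L\ge1$ and $\alpha>0$, there are $n_0$ and $\gamma_0<1$ with the following property. Let $n\ge n_0$ and $\gamma\in(\gamma_0,1)$. For every $L$-bounded rule with $j$ probes, there is a single-action MDP with entrywise positive $P$ and nonconstant $v^\star\in\{0,1\}^n$ such that*
$$I-\gamma\widetilde P(v^\star)\ \text{is singular},\qquad\text{or}\qquad\rho(J)>1.$$
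*In particular, if $\widetilde P(\cdot)$ is continuous at $v^\star$, then (1) is unstable on this MDP.*

The theorem covers (3) for every fixed prior and weight. Indeed, $\Pi_v$ is stochastic for $v\in\{0,1\}^n$, so (3) is $3$-bounded, and (3) is continuous at nonconstant $v$.

It also covers the minimization of any continuous, strictly convex objective subject to (2) and $\widetilde P\ge0$. Such a rule is $1$-bounded and never singular. It is continuous at $v^\star$ because the constraints have locally constant rank and the strictly positive solution $P$. Thus nonnegativity, a constraint suggested in [18], does not restore stability. The relative-entropy correction of [17], with a positive prior and only the latest value function, is one such rule.

**Remark 3.2 (Continuity cannot be dropped).** Let $\underline T(x)=c+\gamma\min_QQx$, minimized rowwise over stochastic $Q$ with $Qv=Pv$. Its fixed point $v^+$ is a QPI step whose surrogate is a minimizing $Q$. Since $v^+=\underline T(v^+)\le T(v^+)$, we have $v^+\le v^\star$. If $v\le T(v)=\underline T(v)$, then also $v^+\ge T(v)$. After its first step, this optimistic rule therefore converges at least as fast as VI. However, each step solves an auxiliary MDP.

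### 3.2. The exact threshold for least change

Identify vectors modulo constants with $X=\{x:w^\top x=0\}$, with the norm $\|\cdot\|$ of $\langle\cdot,\cdot\rangle$. Let $M:X\to X$ be the map induced by
$$M_0=\gamma(I-\gamma P_{\rm pr})^{-1}(P-P_{\rm pr}),$$
and let $\sigma=\|M\|$. The matrix $M_0$ is the iteration matrix of operator splitting VI [16], which uses the prior without correction.

**Theorem 3.3 (Stability threshold).** *Let $n\ge3$. Fix the kernel, a policy with transition matrix $P$, the prior and the weights. Consider costs for which this policy is uniquely optimal and $v^\star$ is nonconstant.*

1. *If $\sigma<1$, then QPI with rule (3) is stable for every such cost, and $\rho(J)\le\sigma$.*
2. *If $\sigma>1$, then it is unstable for a nonempty open set of such costs.*

The uncorrected iteration is governed by $\rho(M)$. Making the surrogate exact on $v_k$ replaces the condition $\rho(M)<1$ by the stronger condition $\|M\|<1$, up to the boundary case.

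**Corollary 3.4 (Uniform prior).** *Let $P_{\rm pr}=E/n$ in Theorem 3.3.*

1. *For uniform $w$ and even $n$, the maximum of $\sigma$ over stochastic $P$ is $\gamma\sqrt{n/2}$.*
2. *For $w^\top=\frac{1-\gamma}{n}\mathbf 1^\top(I-\gamma P)^{-1}$, we have $\sigma\le\sqrt\gamma$.*
3. *Fix the cost, and suppose that the same policy is uniquely optimal for all $\gamma$ near one. Suppose that $P$ has exactly two recurrent classes, both aperiodic, with different average costs. With the weights of part 2,*
$$\limsup_{\gamma\to1}\rho(J)\le\max\{|\lambda|:\lambda\ne1\text{ is an eigenvalue of }P\}<1.$$

In part 3, relative VI has rate $\gamma$, so the second constraint in (2) does yield insensitivity to the discount factor. The weights can be tracked by $w_{k+1}=\frac{1-\gamma}{n}\mathbf 1+\gamma P_k^\top w_k$. The joint iteration is locally stable, since its Jacobian is block triangular with diagonal blocks $J$ and $\gamma P^\top$. It uses memory and products with $P_k^\top$, so Theorem 3.1 does not apply.

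### 3.3. Surrogates with memory

The recursive prior of [18] stores one row per state and can cycle when the greedy action changes (Section 5.2). We store one row per state-action pair instead. Start from any $v_0$, any policy $\pi_{-1}$, and any $\widetilde{\mathbf P}_{-1}\in\mathbb R^{nm\times n}$ with unit row sums. Iteration $k$ is as follows.

- **(a)** Obtain $\pi_k$ from $\pi_{k-1}$ by switching to actions greedy at $v_k$ on a set of states that includes a maximizer of $T^{\pi_{k-1}}(v_k)-T(v_k)$. Switching everywhere is allowed.
- **(b)** Set $V_k=\operatorname{span}\{\mathbf 1,v_k\}$. In the *secant version*, also include $v_{k-1}$ when $k\ge1$.
- **(c)** Let $\widetilde{\mathbf P}_k$ be the matrix closest to $\widetilde{\mathbf P}_{k-1}$ in Frobenius norm that agrees with $\mathbf P$ on $V_k$.
- **(d)** If $I-\gamma\widetilde P_k^{\pi_k}$ is singular, add a nonzero null vector to $V_k$ and return to (c). Otherwise set $v_{k+1}=(I-\gamma\widetilde P_k^{\pi_k})^{-1}c^{\pi_k}$.

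The vector $\mathbf Pv_k$ needed in (c) is already computed when $T(v_k)$ is evaluated. No iterate is ever tested or rejected.

**Theorem 3.5 (Global convergence).** *For every MDP and initialization, (a)–(d) is well defined, the policy $\pi_k$ is optimal for all large $k$, and*
$$\sum_k\|v_k-v^\star\|_\infty^2<\infty.$$
*The secant version converges Q-superlinearly, even if the optimal policy is not unique. These conclusions also hold if nonnegativity is imposed in (c).*

*Singular matrices occur in only finitely many iterations. Without the nonnegativity constraint, and with at most $m$ switches in (a), every other iteration after the first costs $O(n^2m)$ operations.*

For $m=1$, the basic version is QPI with the recursive prior, as long as no singular matrix occurs. The next result shows that it is not superlinear in general. Let $u\in X$ denote the centered version of $v^\star$.

**Proposition 3.6 (No superlinear rate without a secant).** *Let $m=1$ and $n\ge3$, let $w$ be uniform, and suppose that $u\ne0$, $M$ is invertible and $\sigma<1$. Then $v_k\ne v^\star$ for all $k$, and*
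$$\liminf_{k\to\infty}\frac{\|v_{k+1}-v^\star\|_\infty}{\|v_k-v^\star\|_\infty}>0,$$
*in each of the following cases:*

1. *the prior is recursive and initialized at $P_{\rm pr}$, and $v_0$ lies outside a Lebesgue null set;*
2. *the prior is fixed, $\langle u,(M^{-1}-I)u\rangle\ne0$, and $v_0\notin\operatorname{span}\{\mathbf 1,v^\star\}$ is sufficiently close to $v^\star$.*

For example, the hypotheses on $M$ and $u$ hold for $P=(I+E/n)/2$, the uniform prior and every nonconstant cost.

## 4. Technical Proofs

### 4.1. Proof of Theorem 3.1

We build many parallel lanes whose interconnection the rule cannot observe. We then select lanes that the surrogate barely couples and connect them into a destabilizing delay line.

Suppose that the theorem fails. Then there is a sequence with $n\to\infty$ and $\gamma\to1$, and a rule for each term, such that $I-\gamma\widetilde P(v^\star)$ is invertible and $\rho(J)\le1$ on all the MDPs constructed below. Limits are taken along this sequence. Put
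$$\beta=\gamma^2,\qquad\delta=\sqrt{1-\beta},\qquad K=\lfloor(n-1)/2^{j+2}\rfloor,\qquad u=\mathbf 1-e_n.$$

**Step 1: An indistinguishable family.** Take $2K$ labels, called *lanes*. For $K$ *quiet* lanes $p$, set $\delta_p=0$. For the other $K$ *leaky* lanes, set $\delta_p=\delta$. Distinguish one leaky lane $o$.

Partition the states $1,\dots,n-1$ into layers $0,\dots,j$, and partition layer $i$ into $2^i\cdot2K$ nonempty cells. Give each cell a probability vector supported in it. Label the cells of layer $0$ by the lanes.

To *merge* a layer with respect to a vector $r$, order its cells by the mean of $r$ under their probability vectors, and choose a median. Pair the cells of the lower half with those of the upper half. Replace each pair by its union, equipped with a convex combination of the two probability vectors whose mean is the median. All cells of the layer now give $r$ the same mean, and later merges preserve this mean.

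We run the rule at $v=u$. When it requests $Pr_l$, we merge each of the layers $l,\dots,j$ with respect to $r_l$. Layer $l$ then has $2K$ cells. We label them by the lanes and never alter them again. Denote the final cells and probability vectors by $C_{i,p}$ and $\mu_{i,p}$, and put $\mu_p=\mu_{j,p}$.

For a nonnegative $2K\times2K$ matrix $\Theta$ with row sums at most one, define a stochastic matrix $Q_\Theta$ as follows. State $n$ is absorbing. A state in $C_{i,p}$ with $i\ge1$ moves according to $\mu_{i-1,p}$. A state in $C_{0,p}$ moves according to
$$\delta_pe_n+(1-\delta_p)\Big(\mu_o+\sum_q\Theta_{pq}(\mu_q-\mu_o)\Big).$$
Let $P_\Theta=\gamma Q_\Theta+(1-\gamma)E/n$, which is entrywise positive.

The vector $Q_\Theta u$ equals $1-\delta_p$ on $C_{0,p}$ and equals $u$ elsewhere. So $P_\Theta u$ and the cost $c=u-\gamma P_\Theta u$ are determined before any probe and do not depend on $\Theta$. With this cost, $v^\star=u$.

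Likewise, $Q_\Theta r_l$ is independent of $\Theta$ and is determined once the merges for $r_l$ are complete:

- In layers $1,\dots,l$, the rows are already final.
- In a layer $i>l$, each entry is the common mean of $r_l$ in layer $i-1$.
- On $C_{0,p}$, each entry is $\delta_pr_l(n)$ plus $1-\delta_p$ times the common mean in layer $j$.

We can therefore answer each probe when it is made, consistently with every $P_\Theta$. The rule returns the same matrix $\widetilde P$ for the whole family.

Define
$$\widetilde Q=\gamma^{-1}\big(\widetilde P-(1-\gamma)E/n\big),\qquad A_\Theta=I-\beta Q_\Theta,\qquad\widetilde A=I-\beta\widetilde Q.$$
Then $\|\widetilde A\|_\infty\le L+2$. By (2), $\widetilde A$ and $A_\Theta$ agree on the complex subspace $V=\operatorname{span}\{\mathbf 1,u\}$.

Modulo constants, these two matrices induce the same maps as $I-\gamma\widetilde P$ and $I-\gamma P_\Theta$. Both multiply $\mathbf 1$ by $1-\beta$. Hence $\widetilde A$ is invertible, and $J$ has the same eigenvalues as $I-\alpha\widetilde A^{-1}A_\Theta$. Our assumption becomes
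$$\det(A_\Theta+z\widetilde A)\ne0\qquad\text{for all }\Theta\text{ and all }z\in\mathbb C\text{ with }|1+\alpha z|>1.$$

**Step 2: A uniformly bounded transfer matrix.** Let $F$ have columns $f_p=\beta(1-\delta_p)\mathbf 1_{C_{0,p}}$, and let $D$ have rows $(\mu_p-\mu_o)^\top$. Then $A_\Theta=A_0-F\Theta D$. Put
$$\Gamma(z)=D(A_0+z\widetilde A)^{-1}F.$$
The matrix determinant lemma gives
$$\det\big(I-\Theta\Gamma(z)\big)\ne0\qquad\text{whenever }|1+\alpha z|>1.\tag{5}$$

Write $|x|_V=\min_{y\in V}\|x-y\|_\infty$ and $\kappa_p=\beta^{j+1}(1-\delta_p)$. We claim that
$$|A_0^{-1}f|_V\le4(j+1)\|f\|_\infty.\tag{6}$$
First suppose that $f(n)=0$, so that $x=A_0^{-1}f$ has $x(n)=0$. For $s\ne n$, unroll $x=f+\beta Q_0x$ to the end of the lane of $s$. This gives
$$|x(s)-\kappa(s)\mu_o^\top x|\le(j+1)\|f\|_\infty,$$
where $\kappa(s)\in[\kappa_o,1]$ and $\kappa(s)=\kappa_o$ on $C_{j,o}$. Averaging over $\mu_o$ gives $(1-\kappa_o)|\mu_o^\top x|\le(j+1)\|f\|_\infty$. Hence $\|x-(\mu_o^\top x)u\|_\infty\le2(j+1)\|f\|_\infty$. For general $f$, subtract $f(n)\mathbf 1$. This at most doubles the norm and changes $x$ by a constant, which proves (6).

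The matrix $A_0^{-1}\widetilde A$ is the identity on $V$. This is where exactness on the value function is used. By (6), its norm modulo $V$ is at most $4(j+1)(L+2)$. Let $\tau=1/(16(j+1)(L+2))$. For $|z|\le2\tau$, the matrix $I+zA_0^{-1}\widetilde A$ is invertible, and its inverse has norm at most $2$ modulo $V$.

Since $\|F\|_\infty\le1$ and $\|Dx\|_\infty\le2|x|_V$, the function $\Gamma$ is analytic on this disc and satisfies $\|\Gamma(z)\|_\infty\le B:=16(j+1)$. Cauchy's formula on $|z|=2\tau$ then yields
$$\sum_q\ \sup_{|z|\le\tau}|\Gamma_{pq}(z)|\le2B\qquad\text{for every lane }p.\tag{7}$$

Row $o$ of $\Gamma$ is zero. For $x=A_0^{-1}f_q$, we have $\mu_p^\top x=\kappa_p(1_{p=q}+\mu_o^\top x)$. Thus, for $p\ne o$,
$$\Gamma_{pp}(0)=\kappa_p\to1,\qquad
\Gamma_{po}(0)=-\frac{\kappa_o(1-\kappa_p)}{1-\kappa_o}\to
\begin{cases}0,&p\text{ quiet},\\-1,&p\text{ leaky}.\end{cases}\tag{8}$$
For quiet $p$, we used $1-\kappa_p\le(j+1)\delta^2$ and $1-\kappa_o\ge\delta$.

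**Step 3: Identical, uncoupled lanes.** By Montel's theorem, the pairs $(\Gamma_{pp},\Gamma_{po})$ lie in a fixed compact set for uniform convergence on $|z|\le\tau$. Pass to a subsequence along which their empirical distributions over the quiet lanes converge weakly. Let $(h,g)$ be a point in the support of the limit. For every $\eta>0$, the fraction of quiet lanes whose pair is within $\eta$ of $(h,g)$ is eventually bounded away from zero.

Fix $N$. Choose $N$ distinct such lanes and one leaky lane $\ell\ne o$ uniformly at random. By (7), the expected sum of $\sup_{|z|\le\tau}|\Gamma_{pq}(z)|$ over distinct chosen lanes tends to zero as $K\to\infty$. Let $\eta\to0$ slowly and pass to a further subsequence. We obtain quiet lanes, relabeled $1,\dots,N$, and a leaky lane $\ell$ such that, uniformly on $|z|\le\tau$,
$$\Gamma_{pp}\to h,\quad\Gamma_{po}\to g\quad(1\le p\le N),\qquad\Gamma_{\ell\ell}\to\phi_N,\quad\Gamma_{\ell o}\to\psi_N.$$
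Moreover, $\Gamma_{pq}\to0$ for distinct $p,q\in\{1,\dots,N,\ell\}$.

These limits are analytic on $|z|<\tau$ and bounded by $B$. The functions $h,g$ do not depend on $N$. By (8),
$$h(0)=\phi_N(0)=1,\qquad g(0)=0,\qquad\psi_N(0)=-1.$$
Let $\Omega=\{z:|z|<\tau,\ \operatorname{Re}z>0\}$. By (5) and Hurwitz's theorem, we have the following property.

> **(H)** Let $\Theta$ be supported on the lanes $1,\dots,N,\ell,o$. If the limit of $\det(I-\Theta\Gamma(z))$ is nonzero at $z=0$, then it has no zero in $\Omega$.

**Step 4: Each quiet lane delays.** We show that $d:=-h'(0)$ is real and positive.

Apply (5) with $\Theta=te_pe_p^\top$ for $t\in[0,1]$. It shows that $\Gamma_{pp}$ omits $[1,\infty)$ on $|1+\alpha z|>1$. As a function of $\zeta=1/(1+\alpha z)$, it is analytic on the unit disc and vanishes at $\zeta=0$, because $\widetilde A$ is invertible. So the principal square root of $1-\Gamma_{pp}$ has positive real part and equals one at $\zeta=0$. Harnack's inequality gives
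$$|1-\Gamma_{pp}(z)|\ge\Big(\frac{\alpha z}{2+\alpha z}\Big)^2\qquad(z>0).$$
Hence $h$ is not constant.

Next, connect lanes $1,\dots,N$ in a cycle, with one weight $t\in[0,1)$ and all other weights one. The limiting determinant is $1-th^N$. Suppose that $|h|>1$ somewhere in $\Omega$. By the open mapping theorem, there is $z\in\Omega$ where $|h(z)|>1$ and $\arg h(z)$ is a rational multiple of $2\pi$. For a suitable $N$, the number $t=h(z)^{-N}$ lies in $(0,1)$, contradicting (H). Thus $|h|\le1$ on $\Omega$.

Write $h(z)=1-az^k+O(z^{k+1})$ with $a\ne0$. Then $\operatorname{Re}(az^k)\ge0$ whenever $\operatorname{Re}z>0$. This forces $k=1$ and $a>0$, so $d>0$.

**Step 5: An unstable connection.** For $t_1,t_2\in(0,1)$, set
$$\Theta_{o1}=t_1,\qquad\Theta_{p,p+1}=1\ \ (1\le p<N),\qquad\Theta_{N\ell}=1,\qquad\Theta_{\ell\ell}=t_2,$$
and let all other entries be zero. In the limit, the system $\xi=\Theta\Gamma\xi$ reads
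$$\begin{aligned}
\xi_o&=t_1(h\xi_1+g\xi_o),&\xi_p&=h\xi_{p+1}+g\xi_o\quad(p<N),\\
\xi_N&=\phi_N\xi_\ell+\psi_N\xi_o,&\xi_\ell&=t_2(\phi_N\xi_\ell+\psi_N\xi_o).
\end{aligned}$$
The block of $I-\Theta\Gamma$ on lanes $1,\dots,N$ is unit triangular in the limit. Eliminating it gives the limiting determinant
$$\Delta_N=(1-t_2\phi_N)\Big(1-t_1g\sum_{i=0}^{N-1}h^i\Big)-t_1\psi_Nh^N.$$
Since $\Delta_N(0)=1-t_2+t_1>0$, property (H) says that $\Delta_N$ has no zero in $\Omega$.

Let $b=g'(0)/d$, put $z=\omega/N$, and let $N\to\infty$. Locally uniformly in $\omega\in\mathbb C$, we have $h^N\to e^{-d\omega}$ and $g/(1-h)\to b$. The uniform bound $B$ gives $\phi_N\to1$ and $\psi_N\to-1$. Therefore
$$\Delta_N(\omega/N)\to(1-t_2)(1-t_1b)+t_1\big(1+(1-t_2)b\big)e^{-d\omega}.$$
Choose $t_1$ with $t_1b\ne1$. Then choose $t_2$ so close to one that
$$0<|(1-t_2)(1-t_1b)|<t_1|1+(1-t_2)b|.$$
The limit function is nonconstant and has a zero with $|e^{-d\omega}|<1$, that is, with $\operatorname{Re}\omega>0$. By Hurwitz's theorem, $\Delta_N$ has a zero in $\Omega$ for large $N$. This is a contradiction. ∎

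### 4.2. Proof of Theorem 3.3

By (3), $I-\gamma\widetilde P(v^\star)=(I-\gamma P_{\rm pr})(I-M_0\Pi_{v^\star})$. When this matrix is invertible, (4) gives
$$J=(I-M_0\Pi_{v^\star})^{-1}M_0(I-\Pi_{v^\star}),\qquad J\mathbf 1=0.$$
On $X$, the map $\Pi_{v^\star}$ is the projection $\Pi$ onto the centered value $u$. Define
$$\chi_u(\zeta)=\det\nolimits_X\big(I-M\Pi-\zeta M(I-\Pi)\big).$$
The step at $v^\star$ is defined exactly when $\chi_u(0)\ne0$. In that case, the nonzero eigenvalues of $J$ are the reciprocals of the zeros of $\chi_u$. Also, $\chi_u(\zeta)=0$ exactly when some complex $x\ne0$ satisfies
$$x=My,\qquad y=\Pi x+\zeta(I-\Pi)x.\tag{9}$$

Suppose that $\sigma<1$. Then (9) implies
$$\|\Pi x\|^2+\|(I-\Pi)x\|^2\le\sigma^2\big(\|\Pi x\|^2+|\zeta|^2\|(I-\Pi)x\|^2\big),$$
which forces $\sigma|\zeta|\ge1$. Hence $\chi_u(0)\ne0$ and $\rho(J)\le\sigma$.

Suppose that $\sigma>1$. Choose a real $y\in X$ such that $x=My$ has $\|x\|>\|y\|$, and put $r=y-x$. Then
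$$\langle y,r\rangle-\langle x,r\rangle=\|r\|^2>0,\qquad\langle y,r\rangle+\langle x,r\rangle=\|y\|^2-\|x\|^2<0.$$
So $\zeta=\langle y,r\rangle/\langle x,r\rangle$ lies in $(-1,1)$. Let $u=y-\zeta x$. If this vector is zero, take instead any nonzero $u\perp r$, which is possible since $\dim X\ge2$. In both cases, $\Pi y=\Pi x$ and $(I-\Pi)y=\zeta(I-\Pi)x$, so (9) holds.

The polynomial $\chi_u$ is nonzero, because $\chi_u(1)=\det(I-M)\ne0$. Hence $\chi_{u'}$ has a zero in the open unit disc for all $u'$ near $u$. For these centered values, either the step at $v^\star$ is undefined or $\rho(J)>1$.

Any $v^\star$ is realized by giving the chosen policy the cost $(I-\gamma P)v^\star$ and making the other actions expensive. The resulting costs contain an open set. ∎

### 4.3. Proof of Corollary 3.4

For the uniform prior, $M$ is the map induced by $\gamma P$. Thus $\sigma^2=\gamma^2\max_x\operatorname{Var}_w(Px)/\operatorname{Var}_w(x)$ over nonconstant $x$.

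*Part 1.* If $\max x-\min x=1$, then $\operatorname{Var}_w(Px)\le1/4$ and $\operatorname{Var}_w(x)\ge1/(2n)$. Both are equalities when $x=(e_1-e_2)/2$ and half of the rows of $P$ equal $e_1^\top$ while the rest equal $e_2^\top$.

*Part 2.* We have $\gamma w^\top P\le w^\top$. For $x\in X$, Jensen's inequality gives $\|Mx\|^2\le\gamma^2w^\top P(x^2)\le\gamma\|x\|^2$, where $x^2$ is the entrywise square.

*Part 3.* Let $c$ be the cost of the optimal policy. Let $\nu_1,\nu_2$ be the stationary laws of the two classes, and put $g_i=\nu_i^\top c$. As $\gamma\to1$, the weights converge to $p_1\nu_1+p_2\nu_2$ with $p_1,p_2>0$, and $(1-\gamma)v^\star$ converges to a vector equal to $g_i$ on class $i$. Hence
$$\ell:=(1-\gamma)\operatorname{diag}(w)u\to p_1p_2(g_1-g_2)(\nu_1-\nu_2),\qquad\ell^\top c\to p_1p_2(g_1-g_2)^2>0.$$

Given (9), the vector $r=(I-M)y$ is nonzero and orthogonal to $u$, so $\ell^\top r=0$. Moreover, $(I-\zeta M)y$ is a multiple of $u$. Applying $I-M$ gives $r-\zeta\gamma Pr\in\operatorname{span}\{\mathbf 1,c\}$. Thus $1/\zeta$ is an eigenvalue, modulo constants, of
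$$\Big(I-\frac{c\,\ell^\top}{\ell^\top c}\Big)\gamma P.$$
The limit of this matrix maps into $\ker(\nu_1-\nu_2)^\top$ and agrees with $P$ there. Its nonzero eigenvalues modulo constants are therefore eigenvalues of $P$ with both copies of $1$ removed. Continuity of eigenvalues completes the proof. ∎

### 4.4. Proof of Theorem 3.5

A null vector in (d) cannot lie in the current $V_k$, since the surrogate is exact there and $I-\gamma P^{\pi_k}$ is invertible. So each iteration terminates. With nonnegativity, the matrix in (d) is never singular.

Step (c) projects onto a closed convex set containing $\mathbf P$. With $\epsilon_k=\|\widetilde{\mathbf P}_k-\widetilde{\mathbf P}_{k-1}\|_F$, this gives
$$\|\widetilde{\mathbf P}_k-\mathbf P\|_F^2\le\|\widetilde{\mathbf P}_{k-1}-\mathbf P\|_F^2-\epsilon_k^2,\qquad\text{so}\qquad\sum_k\epsilon_k^2<\infty.$$

For $k\ge1$, write $\pi=\pi_{k-1}$ and $\pi'=\pi_k$. Since $v_k=c^\pi+\gamma\widetilde P_{k-1}^\pi v_k$ and $\widetilde{\mathbf P}_kv_k=\mathbf Pv_k$, we have
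$$v_k-v^\pi=\gamma(I-\gamma P^\pi)^{-1}\big(\widetilde P_{k-1}^\pi-\widetilde P_k^\pi\big)v_k.\tag{10}$$
Put $\Lambda=\gamma\sqrt n/(1-\gamma)$ and $\eta_k=\|v_k-v^{\pi_{k-1}}\|_\infty$. Then $\eta_k\le\Lambda\epsilon_k\|v_k\|_\infty$. Since $\epsilon_k\to0$ and policy values are bounded, $(v_k)$ is bounded. Hence $\sum_k\eta_k^2<\infty$.

By (a), the vector $a=T^\pi(v_k)-T^{\pi'}(v_k)$ is nonnegative, and
$$\|a\|_\infty=\|T^\pi(v_k)-T(v_k)\|_\infty\ge\|v^\pi-T(v^\pi)\|_\infty-2\eta_k\ge(1-\gamma)\|v^\pi-v^\star\|_\infty-2\eta_k.$$
Since $(I-\gamma P^{\pi'})^{-1}\ge I$, we also have
$$v^{\pi'}-v^\pi=(I-\gamma P^{\pi'})^{-1}\big(T^{\pi'}(v^\pi)-T^\pi(v^\pi)\big)\le-a+\frac{2\eta_k}{1-\gamma}\mathbf 1.$$
Summing over states shows that $d_k=\mathbf 1^\top(v^{\pi_k}-v^\star)\ge0$ satisfies
$$d_k\le\Big(1-\frac{1-\gamma}{n}\Big)d_{k-1}+\Big(2+\frac{2n}{1-\gamma}\Big)\eta_k.$$
Thus $d_k\to0$. There are finitely many policies, so $\pi_k$ is eventually optimal. From then on, $\eta_k=\|v_k-v^\star\|_\infty$.

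In the secant version, both surrogates in (10) are exact on $v_{k-1}$. We may therefore replace the last factor by $v_k-v_{k-1}$. For large $k$, this gives $\eta_k\le\Lambda\epsilon_k(\eta_k+\eta_{k-1})$. Since $\epsilon_k\to0$, the convergence is Q-superlinear.

Suppose that the first trial matrix $\mathbf Y$ in iteration $k$ produces a null vector $x$. The projections in that iteration are onto nested affine spaces, so $\|\mathbf Y-\widetilde{\mathbf P}_k\|_F\le\epsilon_k$. Moreover,
$$(I-\gamma P^{\pi_k})x=\gamma(Y^{\pi_k}-\widetilde P_k^{\pi_k})x.$$
This forces $\Lambda\epsilon_k\ge1$, which happens only finitely often.

In every other iteration, the unconstrained update has rank at most two. With at most $m$ switches, the matrix in (d) changes by rank at most $m+2$. The Woodbury formula [9] updates its inverse in $O(n^2m)$ operations. ∎

### 4.5. Proof of Proposition 3.6

Let $u_k\in X$ be the centered version of $v_k$, and let $x_k=u_k-u$. Let $R_k$ be the orthogonal projection of $X$ onto $u_k^\perp$. Put $S_k=R_0\cdots R_k$ in case 1 and $S_k=R_k$ in case 2. The invertible map $Z=(I-M)^{-1}M$ is induced by $Z_0=\gamma(I-\gamma P)^{-1}(P-P_{\rm pr})$.

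From $v_{k+1}=c+\gamma\widetilde P_kv_{k+1}$ and (3), we obtain
$$x_{k+1}=-ZS_ku_{k+1},\qquad\text{and hence}\qquad(1+\|Z\|)\|x_{k+1}\|\ge\|ZS_ku\|.\tag{11}$$
For $k\ge1$, the error $v_k-v^\star$ lies in the range of $Z_0$, which contains no nonzero constant vector. Its norm is therefore uniformly comparable to $\|x_k\|$.

In case 1, the iterates are rational functions of $v_0$. At $v_0=v^\star$, every step is nonsingular and $u_k=u$. So outside a null set, no step is singular and no $\langle u_k,u_{k+1}\rangle$ vanishes. We also discard the null sets where $u_0\parallel u$ or $\langle u_0,Z^{-1}u\rangle=0$.

Let $\varphi_k$ be the angle between $u_k$ and $u_{k+1}$. Theorem 3.5 gives $\sum_k\sin^2\varphi_k<\infty$, so $a_1=\prod_k|\cos\varphi_k|$ is positive. For $y\perp u_{i+1}$, we have $\|R_iy\|\ge|\cos\varphi_i|\,\|y\|$. Therefore
$$\|S_ku\|\ge a_1\|R_ku\|.\tag{12}$$
In case 2, (12) holds with $a_1=1$, and Theorem 3.3 keeps all $u_k$ close to $u$.

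For $k\ge1$, (11) puts $x_k$ in the hyperplane $Z(u_0^\perp)$ in case 1, and in $Z(u_{k-1}^\perp)$ in case 2. Since $Z^{-1}=M^{-1}-I$, our assumptions imply that the distance from $u$ to this hyperplane is at least some $a_2>0$ independent of $k$. The parallelograms spanned by $(u,u_k)$ and $(u,x_k)$ have the same area, so
$$\|u_k\|\,\|R_ku\|\ge a_2\|x_k\|.\tag{13}$$
The sequence $(u_k)$ is bounded. Hence (11)–(13) give $\|x_{k+1}\|\ge a_3\|x_k\|$ for all $k\ge1$ and some $a_3>0$. Finally, $x_1\ne0$ by (11), because $R_0u\ne0$. ∎

## 5. Examples

### 5.1. Safeguarded QPI can be sensitive to the discount factor

Let $m=1$, $n=100$ and $\gamma\ge2/3$. Odd states move to state $1$, which is thus absorbing. Even states move to state $1$ or state $2$ with equal probability. Let $f$ equal $1$ on even states and $-1$ on odd states. With the uniform prior and uniform weights,
$$Mx=\tfrac\gamma4\big(x(2)-x(1)\big)f.$$
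The uncorrected surrogate $E/n$ therefore converges with rate $\gamma/2$.

Let $a\in(0,\sqrt{50}\,]$ be the smaller root of $2a^2-(49\gamma-4)a+100=0$. Put $\bar c=f+a(e_2-e_1)$ and $c=\bar c+140\cdot\mathbf 1$. From $v_0=0$, the centered QPI iterates satisfy $u_1=\bar c$ and
$$u_{k+1}=\bar c+\frac{u_k^\top\bar c}{u_k^\top(I-M)u_k}\,Mu_k.$$
Direct calculation gives $\bar c^\top\bar c=49\gamma a$ and $\bar c^\top M\bar c=(1+\gamma/2)\,\bar c^\top\bar c$. Consequently,
$$u_2=a(e_2-e_1-f),\qquad Mu_2=0,\qquad u_3=u_1.$$
So QPI cycles with period two.

For $k\ge1$, the centered residual alternates between $-\frac\gamma2(1+a)f$ and $-(1+a)f$, so $\theta_k\ge1/3$. The full residual is $-\gamma P(I-\Pi_{v_{k-1}})u_k$, so $\theta_k\le\|u_k\|_2\le70\le\theta_0/2$. The safeguard is therefore inactive while $\gamma^k\ge1/2$. Thus the safeguarded algorithm of [18] stalls for $\Omega(1/(1-\gamma))$ iterations on a chain whose expected absorption time is at most two.

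For some smaller value of $a$, continuity gives $\bar c^\top(I-M)\bar c=0$, and $I-\gamma\widetilde P_1$ is singular. The invertibility asserted in [18, Theorem 3.1] thus needs an additional hypothesis, such as $\sigma<1$.

### 5.2. One stored row per state is not enough

Let $\gamma=3/4$. States $2$ and $3$ are absorbing, with costs $1/4$ and $0$. In state $1$, one action moves to state $2$ at no cost, and the other stays in state $1$ at cost $1/2$. Take a prior that is exact in states $2$ and $3$ and has first row $(4/5,0,1/5)$.

At $v_0=(5/4,1,0)$, moving is greedy. The prior satisfies (2), and QPI gives $v_1=(0,1,0)$. At $v_1$, staying is greedy. The prior again satisfies (2), and QPI gives $v_2=v_0$. The surrogate never changes, so both the fixed and the recursive prior cycle, with or without nonnegativity. By Theorem 3.5, the state-action recursion converges to $v^\star=(3/4,1,0)$.

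## 6. Limitations and Future Research

Exactness on the current value function makes $v^\star$ a fixed point of QPI, but no bounded, continuous, memoryless rule makes it stable on all MDPs. Accumulating the same constraints in a state-action surrogate gives global convergence.

The proof of Theorem 3.1 uses compactness and does not give explicit $n_0$ or $\gamma_0$. It does not cover randomized rules. Nor does it cover exact fits to a window of past iterates, which are generally discontinuous when those iterates coincide.

Theorem 3.5 is asymptotic and assumes exact arithmetic. Its basic version has square-summable errors, but we have not proved a linear rate. A safeguard, or the line search of [22], remains useful when an explicit iteration bound is required. It would be interesting to know whether the recursive surrogate can be combined with occupancy weights to obtain a global rate that is insensitive to the discount factor.
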